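# Limits of Batch Updating with Full Gradient Measurements: Tight Lower Bounds for Quadratic Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch updating changes only some of the $d$ components of the iterate at each step. We determine how much this can save, in the worst case, when the exact full gradient is measured at every iteration. Consider quadratics with condition number at most $\kappa$, where $\kappa\ge2$. The best randomized method that changes at most $k$ components per iteration needs
$$\Theta\Big(\min\Big\{\frac dk\sqrt\kappa\,\log\frac1\epsilon,\ d\Big\}\Big)$$
iterations to reduce the optimality gap to a fraction $\epsilon\le1/200$ of its initial value. So for $k\ge\sqrt\kappa\log(1/\epsilon)$, Nesterov's method executed $k$ components at a time is optimal up to a constant factor, on quadratics and on smooth strongly convex functions.

The lower bound comes from a general theorem that covers the first $c_0d$ iterations, where $c_0$ is a small constant. It says that a run of search directions of low total complexity is worth essentially one step of conjugate gradients. This theorem also gives a tight bound for low-rank updates, and lower bounds for batch ADAM and for quantized updates.

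For non-quadratic functions and any number of iterations, we prove that $\Omega(d\kappa^{1/3})$ component changes are needed when $\kappa$ is large and $d\gtrsim\kappa\log\kappa$. The exact order in that case remains open.

## 1 Introduction

### 1.1 Scope of the Paper

This paper concerns the minimization of a function $J:\mathbb R^d\to\mathbb R$ by batch updating, in which each iteration changes only some components of the current guess $\theta_t$. Reddy and Vidyasagar [1] gave a general framework for proving that such methods converge.

Two observations in their paper lead to a question that convergence theory does not answer. First, back-propagation produces the whole gradient for about the price of a part of it. Any saving must then come from the updates. Second, some of their experiments that combine batch updating with momentum failed, and they left the analysis of this combination open. We therefore ask:

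*If the whole gradient is measured at every iteration, can some combination of batch updating and momentum reach a given accuracy with far fewer component updates than full updating?*

There is reason to hope so. A method that updates one percent of the components sees a hundred full gradients for the price of one full update. It can use them to select components greedily, correct earlier errors and estimate curvature.

We show that the worst-case gain is at most a constant factor, unless the number of iterations is of order $d$ or more. The method may use any selection rule, randomization, memory and amount of computation. For quadratics the exception is necessary, because $d$ single-component updates reveal the Hessian. This determines the iteration complexity on quadratics for every batch size.

Section 3 proves a general lower bound under two conditions on the search directions. Section 4 verifies these conditions for several kinds of batch updating, and gives a weaker bound for non-quadratic functions that allows any number of iterations.

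## 2 Literature Review

We discuss only the work closest to the question above.

**Full updating.** The lower bound of order $\sqrt\kappa\log(1/\epsilon)$ in high dimension is classical for deterministic methods [2, 3]. For randomized methods on quadratics, Simchowitz [4] proved a bound of order $\sqrt\kappa$ when $d$ is polynomially large in $\kappa$. Braverman et al. [5] proved a bound nearly linear in $d$ when $\kappa$ is of order $d^2$. Chewi et al. [6] reduced adaptive matrix-vector queries to block Krylov methods. Dereziński, Epperly and Meyer [7] obtained the joint dependence on conditioning and accuracy for large linear systems. We use the standard device from this literature of revealing a random matrix one product at a time.

**Batch updating.** Almost sure convergence under biased and noisy measurements is studied in [1, 8]. Accelerated coordinate methods begin with [9], and greedy selection is studied in [10, 11]. These methods can gain a great deal from structure, such as small coordinatewise Lipschitz constants. Low-rank updates play a similar role in the training of large models [12].

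**Similar works.** As far as we know, no earlier lower bound gives the product $(d/k)\sqrt\kappa$ for methods that see the full gradient and select their own components.

1. The bounds in [2]–[7] count gradient measurements, so they do not contain the factor $d/k$.
2. The bound in [13] is for randomly selected blocks. The method sees only those blocks of the gradient, and obeys a span condition.
3. The compression bounds in [14, 15, 16] are for zero-respecting methods, with a compressor that is random or is chosen by the adversary.
4. Gradient-free bounds such as [17] restrict what is measured. Here only the update is restricted.

## 3 A General Lower Bound for Batch Updating

### 3.1 Various Assumptions

We begin with the objective function. Norms are Euclidean, and $\|x\|_0$ is the number of nonzero components of $x$.

**(J).** $J$ is $\mu$-strongly convex and $\nabla J$ is $L$-Lipschitz. The constants $\mu$ and $L$ are known.

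Put $\kappa=L/\mu$. Let $\mathcal S_\kappa$ be the class of such functions, and $\mathcal Q_\kappa$ the quadratics in it. Write
$$\bar J=J-\min J,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

A *method* starts at $\theta_0=0$. At time $t$ it knows $J(\theta_s)$ and $\nabla J(\theta_s)$ for all $s\le t$, and a random seed independent of $J$. As measurable functions of these data, it chooses a search direction $\phi_{t+1}$ and a point
$$\theta_{t+1}\in\operatorname{span}\{\phi_1,\dots,\phi_{t+1}\}.\tag{1}$$
The update $\theta_{t+1}=\theta_t+\alpha_t\phi_{t+1}$ of [1] is a special case. Rule (1) also permits dense momentum terms at no charge.

Next we measure the complexity of a set of directions. A set $\mathcal C\subseteq\mathbb R^d$ has **size at most $h$** if, for every orthogonal projection $P$ and every $\delta\in(0,1)$, the set
$$\{Px/\|Px\|:\ x\in\mathcal C,\ Px\ne0\}$$
has a $\delta$-net of at most $(3/\delta)^h$ unit vectors. For example, a subspace of dimension $h$ has size at most $h$.

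The assumptions on the search directions are as follows.

**(D1).** The iterations are divided into consecutive *stages*. Whether $\phi_{t+1}$ opens a new stage is determined by the data at time $t$. We write $K_t$ for the number of stages opened by $\phi_1,\dots,\phi_t$.

**(D2).** When a stage opens, the data at that time determine a set $\mathcal C$ of size at most $h$. The linear span of the search directions of the stage is contained in $\mathcal C$.

Within a stage, each direction may depend on all the gradients seen so far.

**Example 1.** Every method satisfies (D1) and (D2) with $h=1$ and $K_t=t$. Each iteration is a stage, and $\mathcal C$ is the line through its direction.

**Example 2.** On the classical t\-ridiagonal worst-case function [3], the Krylov spaces are spanned by the first few basis vectors. The choice $\phi_t=e_t$ therefore reproduces conjugate gradients with directions that have one nonzero component. A different hard function is needed.

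### 3.2 Theorem Statement

**Theorem 1.** *For every $\eta\in(0,1)$ there is $c_0>0$ with the following property. If $2\le\kappa\le(c_0d)^2$, there is a random function $J\in\mathcal Q_\kappa$ such that every method satisfying (D1) and (D2) with $h=c_0d$ obeys, with probability at least $1-\eta$,*
$$\bar J(\theta_t)\ \ge\ \tfrac34\,q^{\,2(1+\eta)K_t}\,\bar J(\theta_0)\qquad\text{for all }t\le c_0d.$$

After $K$ steps, conjugate gradients achieves $\bar J\le4q^{2K}\bar J(\theta_0)$. By Example 1, the exponent in the theorem is therefore sharp up to the factor $1+\eta$.

### 3.3 Proof of the Main Theorem

We track one vector $\psi_n$, which records the part of the solution that is still unexplored. Exploring part of $\psi_n$ replaces that part by a fresh random vector, shorter by about the factor $q$. A set of small size is nearly orthogonal to these fresh vectors, so each stage can make this replacement only about once.

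Fix a small $\delta>0$ depending on $\eta$, and then $c_0\le\delta$ sufficiently small in terms of $\delta$ and $\eta$. All constants in $O(\cdot)$ are absolute. The method is stopped at time $\lfloor c_0d\rfloor$. Note that $\kappa\ge2$ gives $q^2>1/35$.

We use four standard estimates. If $w$ is uniform on the unit sphere of an $m$-dimensional subspace, $\|x\|\le1$, $z\in\mathbb R$ and $0\preceq S\preceq I$, then
$$E\langle x,w\rangle^2\le\frac1m,\quad \operatorname{Var}\langle w,Sw\rangle\le\frac2m,\quad Ee^{z\langle x,w\rangle}\le e^{z^2/2m},\quad Ee^{m\langle x,w\rangle^2/4}\le\sqrt2.\tag{2}$$

**The objective function.** Put $\ell=\lfloor\sqrt\kappa\rfloor$. Let $U$ be uniformly distributed among the orthogonal matrices with $Ue_i=e_{i+1}$ for $i<\ell$. Define
$$b=\sum_{i=1}^{\ell}q^{\ell-i}e_i,\qquad J(\theta)=\tfrac12\|(I-qU)\theta-b\|^2.$$
The Hessian has eigenvalues in $[(1-q)^2,(1+q)^2]$. Hence $J\in\mathcal Q_\kappa$ up to a scaling that does not affect the theorem, and $\min J=0$. Also
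$$\nabla J(\theta)=(1+q^2)\theta-qU\theta-qU^\top\theta-b+qU^\top b.$$
By (1), all measurements can be computed from $U^\top b$ and the products $U\phi_t$ and $U^\top\phi_t$.

**Revealing the matrix.** We reveal $U$ in *steps* $n=1,2,\dots$. After step $n$ there are known subspaces $\mathcal U_n$ and $\mathcal V_n=U\mathcal U_n$, with orthogonal projections $P_n$ and $Q_n$, such that
$$U_n:=U(I-P_n)$$
is known. Initially $\mathcal U_0=\operatorname{span}\{e_\ell,\dots,e_d\}$ and $\mathcal V_0=\operatorname{span}\{e_1,e_{\ell+1},\dots,e_d\}$. There are two kinds of step.

- A *forward step* computes $Ux$. It sets $u_n=P_{n-1}x/\|P_{n-1}x\|$ and reveals $v_n=Uu_n$.
- A *backward step* computes $U^\top x$. It sets $v_n=Q_{n-1}x/\|Q_{n-1}x\|$ and reveals $u_n=U^\top v_n$.

If the relevant projection is zero, the product is already known and no step is made. After a step,
$$P_n=P_{n-1}-u_nu_n^\top,\qquad Q_n=Q_{n-1}-v_nv_n^\top,\qquad U_n=U_{n-1}+v_nu_n^\top.$$

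We first compute $U^\top b$, and then both products for each direction in turn. This takes at most $3c_0d$ steps, so
$$m_n:=\dim\mathcal U_n\ge(1-4c_0)d.$$

Let $\mathcal F_n$ be generated by the seed and the first $n$ steps. Whether step $n$ occurs, its kind, its stage and its chosen vector are all $\mathcal F_{n-1}$-measurable. Sums below range over the steps that occur.

By induction and invariance of Haar measure, given $\mathcal F_n$ the restriction $U:\mathcal U_n\to\mathcal V_n$ is a uniformly random isometry. So the vector revealed at step $n$ is uniform on the unit sphere of $\mathcal V_{n-1}$ for a forward step, and of $\mathcal U_{n-1}$ for a backward step.

Define
$$R_n=(I-qU_n)^{-1},\qquad \psi_n=P_nR_nb,\qquad A_n=qP_nR_nQ_n,\qquad G_n=Q_nR_n^\top R_nQ_n.$$
The matrix $A_n$ is a value of the characteristic function of a partial isometry, and (3) below is the usual energy identity for that function [18]. At step $n$ put
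$$y_n=A_{n-1}v_n,\qquad \zeta_n=\langle u_n,y_n\rangle,\qquad a_n=\langle u_n,\psi_{n-1}\rangle,\qquad \gamma_n=\frac{a_n}{1-\zeta_n}.$$

**Lemma 1.** *If $P_n\theta=0$, then*
$$\frac{J(\theta)}{J(0)}\ge(1-e^{-2})\frac{\|\psi_n\|^2}{\|\psi_0\|^2}.$$
*Moreover, $\operatorname{tr}G_0\le d$, and*
$$A_n^\top A_n=Q_n-(1-q^2)G_n,\tag{3}$$
$$\psi_n=\psi_{n-1}+\gamma_n(y_n-u_n),\tag{4}$$
$$\|\psi_n\|^2=\|\psi_{n-1}\|^2+2\gamma_n\langle\psi_{n-1},y_n\rangle-\gamma_n^2(1-\|y_n\|^2),\tag{5}$$
$$\operatorname{tr}G_n\le\operatorname{tr}G_{n-1}+\frac{2\,u_n^\top A_{n-1}G_{n-1}v_n}{1-\zeta_n}.\tag{6}$$

*Proof.* Suppose $P_n\theta=0$, so that $U\theta=U_n\theta$. Put $r=b-(I-qU)\theta$ and $x=R_nr=R_nb-\theta$. Then $P_nx=\psi_n$ and $x=r+qU_nx$. With $s=\|U_nx\|=\|(I-P_n)x\|$, we get
$$\|\psi_n\|^2=\|x\|^2-s^2\le(\|r\|+qs)^2-s^2\le\frac{\|r\|^2}{1-q^2}=\frac{2J(\theta)}{1-q^2}.$$
Direct computation gives $\psi_0=\|b\|^2e_\ell$. Hence $(1-q^2)\|\psi_0\|^2=2(1-q^{2\ell})J(0)$. Since $q\le e^{-2/\sqrt\kappa}$ and $\ell\ge\sqrt\kappa/2$, the first claim follows. Also $\operatorname{tr}G_0=\|R_0e_1\|^2+d-\ell\le d$.

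For $v\in\mathcal V_n$, put $x=R_nv=v+qU_nx$. The two summands are orthogonal, so
$$\|x\|^2=\|v\|^2+q^2(\|x\|^2-\|P_nx\|^2).$$
This is (3). In particular, $\|A_n\|<1$ and $|\zeta_n|<1$.

Now drop the index $n-1$ from matrices, and the index $n$ from $u,v,y,\zeta,\gamma$. The Sherman–Morrison formula gives
$$R_n=R+\frac{qRvu^\top R}{1-\zeta}.$$
Thus $PR_nb=\psi_{n-1}+\gamma y$. The component of this vector along $u$ is $a_n+\gamma\zeta=\gamma$. Removing that component gives (4) and (5).

Finally, put $z=A^\top u$. The same formula gives
$$R_nQ_n=R\Big(Q+\frac{v(z-v)^\top}{1-\zeta}\Big).$$
Taking squared Frobenius norms,
$$\operatorname{tr}G_n=\operatorname{tr}G+\frac{2v^\top G(z-v)}{1-\zeta}+\frac{v^\top Gv\,\|z-v\|^2}{(1-\zeta)^2}.$$
Since $\|z\|\le1$ and $\langle z,v\rangle=\zeta$, we have $\|z-v\|^2\le2(1-\zeta)$. This proves (6). ∎

The next lemma describes the decay of $\psi_n$ for an arbitrary method. Put
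$$\hat a_n=\frac{a_n}{\|\psi_{n-1}\|},\qquad \sigma_n=(1-q^2)\frac{\operatorname{tr}G_{n-1}}{m_{n-1}},\qquad
\lambda_n=\begin{cases}1-\sigma_n\hat a_n^2&\text{at a forward step},\\ 1&\text{at a backward step}.\end{cases}$$
Here and below, a ratio with denominator zero is read as zero. Note that $\lambda_n$ is $\mathcal F_{n-1}$-measurable.

**Lemma 2.** *Outside an event of probability $O(c_0/\delta^2)$, no $\psi_n$ vanishes, and*
$$\sum_n\zeta_n^2\le\delta^2,\qquad \sum_{n\ \mathrm{backward}}\hat a_n^2\le\delta^2,\qquad \max_n\sigma_n\le(1+O(\delta))(1-q^2),\tag{7}$$
$$\|\psi_{s'}\|^2=e^{O(\delta)}\,\|\psi_s\|^2\prod_{s<n\le s'}\lambda_n\qquad\text{for all }s\le s'.\tag{8}$$

*Proof.* On $\mathcal U_n\cap\mathcal V_n$, the matrix $A_n$ is multiplication by $q$. This subspace has dimension at least $2m_n-d\ge m_n/2$. Taking traces in (3), we find that always
$$\lambda_n\ge1-\sigma_n\ge q^2/2>1/70.$$

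Define
$$\xi_n=\frac{a_n\langle\psi_{n-1},y_n\rangle}{\|\psi_{n-1}\|^2},\qquad
\xi_n'=\frac{u_n^\top A_{n-1}G_{n-1}v_n}{\operatorname{tr}G_{n-1}},\qquad
\chi_n=\begin{cases}1-\|y_n\|^2-\sigma_n&\text{forward},\\ \hat a_n&\text{backward}.\end{cases}$$
Each of $\zeta_n,\xi_n,\xi_n'$ has the form $u_n^\top Bv_n$, with $B$ measurable with respect to $\mathcal F_{n-1}$ and $\|B\|\le1$. Given $\mathcal F_{n-1}$, one of $u_n,v_n$ is fixed and the other is uniform on a sphere. By (2), these three variables have conditional mean zero and conditional second moment $O(1/d)$. By (2) and (3), so does $\chi_n$.

Put
$$\varepsilon_n^2=\zeta_n^2+\xi_n^2+\xi_n'^2+\chi_n^2,\qquad
\omega_n=\begin{cases}2\xi_n-\hat a_n^2(\chi_n+2\sigma_n\zeta_n)&\text{forward},\\ 2\xi_n&\text{backward}.\end{cases}$$
Then $\omega_n/\lambda_n$ is also a martingale difference with conditional second moment $O(1/d)$. There are at most $3c_0d$ steps. Markov's inequality and Doob's maximal inequality therefore show that, outside an event of probability $O(c_0/\delta^2)$,
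$$\sum_n\varepsilon_n^2\le\delta^2,\qquad \max_s\Big|\sum_{n\le s}\xi_n'\Big|\le\delta,\qquad \max_s\Big|\sum_{n\le s}\frac{\omega_n}{\lambda_n}\Big|\le\delta.$$

Assume these bounds. The first two parts of (7) are immediate. By (6),
$$\operatorname{tr}G_n\le\operatorname{tr}G_{n-1}\,\exp\big(2\xi_n'+O(\varepsilon_n^2)\big).$$
Hence $\operatorname{tr}G_n\le e^{O(\delta)}d$, which gives the third part.

If $\psi_{n-1}\neq0$, expanding (5) in $\zeta_n$ gives
$$\frac{\|\psi_n\|^2}{\|\psi_{n-1}\|^2}=1+\frac{2\xi_n}{1-\zeta_n}-\frac{\hat a_n^2(1-\|y_n\|^2)}{(1-\zeta_n)^2}=\lambda_n+\omega_n+O(\varepsilon_n^2).$$
This is positive for small $\delta$, so by induction no $\psi_n$ vanishes. Its logarithm equals $\log\lambda_n+\omega_n/\lambda_n+O(\varepsilon_n^2)$. Summing over $s<n\le s'$ proves (8). ∎

Assumption (D2) is used only in the next lemma.

**Lemma 3.** *Outside an event of probability $O(c_0/\delta^2)$, the following holds for every stage. If the stage consists of the steps $s<n\le s'$, then*
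$$\sum_{s<n\le s'}a_n^2\le(1+O(\delta))\|\psi_s\|^2.$$

*Proof.* Consider one stage. Its starting index $s$ is a stopping time, and its set $\mathcal C$ is determined by $\mathcal F_s$. Let $\tau$ be the first step $n$ of the stage at which
$$\sum_{s<i\le n}a_i^2>2\|\psi_s\|^2\qquad\text{or}\qquad\|\psi_n\|>2\|\psi_s\|.$$
If there is no such step, put $\tau=s'$. In this proof, sums and spans range over $s<n\le\tau$.

Put $\alpha_n=a_n/\|\psi_s\|$. Since $|a_n|\le\|\psi_{n-1}\|$, we always have $\sum\alpha_n^2\le6$. Define
$$M=\sum_{\rm forward}\alpha_ny_n,\qquad B=\sum_{\rm backward}\alpha_ny_n,\qquad H=\operatorname{span}\{u_n:\ n\text{ backward}\}.$$
Let $P_H$ be the orthogonal projection onto $H$. Let $\mathcal E$ be the image under $P_s$ of the span of the stage's search directions.

*The probability estimates.* At a backward step, $y_n$ is $\mathcal F_{n-1}$-measurable, while $\alpha_n$ has conditional mean zero and second moment $O(1/d)$. So the expected sum of $\|B\|^2$ over all stages is $O(c_0)$. Outside an event of probability $O(c_0/\delta^2)$, we therefore have $\|B\|\le\delta$ in every stage.

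At a forward step, $\alpha_n$ is $\mathcal F_{n-1}$-measurable. Condition on $\mathcal F_s$ and fix a unit vector $x$. The two exponential estimates in (2), applied step by step with $m_n\ge d/2$, give
$$\Pr\big(\langle x,M\rangle>\delta\big)\le e^{-\delta^2d/24},\qquad
\Pr\big(\|P_Hx\|>\delta\big)\le2^{3c_0d/2}e^{-\delta^2d/8}.$$

Apply these bounds to the net supplied by (D2) for the projection $P_s$. It has at most $(3/\delta)^{c_0d}$ elements, and there are at most $c_0d$ stages. For small $c_0$, the total failure probability is at most
$$2c_0d\,e^{-\delta^2d/48}=O(c_0/\delta^2).$$
We may thus assume that, in every stage, each unit vector of $\mathcal E$ lies within $\delta$ of a unit vector $x$ with
$$\langle x,M\rangle\le\delta,\qquad\|P_Hx\|\le\delta.\tag{9}$$
We also assume the conclusions of Lemma 2.

*The deterministic argument.* By homogeneity, take $\|\psi_s\|=1$. Put
$$Y=\sum\gamma_nu_n,\qquad X=\psi_s+\sum\gamma_ny_n.$$
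By (4), $X=\psi_\tau+Y$. The vectors $u_n$ are orthonormal and orthogonal to $\psi_\tau$. Together with (7) and (8), this gives
$$\langle X,Y\rangle=\|Y\|^2=\sum\gamma_n^2,\qquad \|X\|=O(1),\qquad \|P_HX\|^2=\sum_{\rm backward}\gamma_n^2=O(\delta^2).\tag{10}$$

Since $\gamma_n=a_n+\gamma_n\zeta_n$, we can also write
$$X=\psi_s+M+B+\sum\gamma_n\zeta_ny_n.$$
The last sum has norm $O(\delta)$ by (7) and the Cauchy–Schwarz inequality. Hence (9) implies that every $e\in\mathcal E$ satisfies
$$\langle e,X\rangle\le(1+O(\delta))\|e\|,\qquad \|P_He\|\le2\delta\|e\|.\tag{11}$$

At a forward step for a direction $\phi$, the vector $u_n$ is a multiple of
$$P_s\phi-\sum_{s<i<n}\langle u_i,\phi\rangle u_i.$$
By induction, all the $u_n$ lie in $\mathcal E+H$. Write $Y=e+g$ with $e\in\mathcal E$ and $g\in H$. The second part of (11) gives
$$\|Y\|^2\ge(1-2\delta)(\|e\|^2+\|g\|^2).$$
Now (10) and (11) yield
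$$\|Y\|^2=\langle e,X\rangle+\langle g,P_HX\rangle\le(1+O(\delta))\|Y\|.$$
Therefore $\sum\gamma_n^2\le1+O(\delta)$, and so $\sum a_n^2\le1+O(\delta)<2$.

Also $\|\psi_\tau\|\le e^{O(\delta)}<2$ by (8). Neither stopping condition holds at $\tau$, so $\tau=s'$. ∎

**Proof of Theorem 1.** Assume the conclusions of Lemmas 2 and 3. For small $c_0$, they hold with probability at least $1-\eta$.

For a stage with steps $s<n\le s'$, put $\pi_n=\prod_{s<i\le n}\lambda_i$. By (8), $\pi_{n-1}=e^{O(\delta)}\|\psi_{n-1}\|^2/\|\psi_s\|^2$. Hence, by (7) and Lemma 3,
$$1-\pi_{s'}=\sum_{\rm forward}\sigma_n\hat a_n^2\pi_{n-1}\le(1+O(\delta))(1-q^2)\sum_{s<n\le s'}\frac{a_n^2}{\|\psi_s\|^2}\le(1+O(\delta))(1-q^2).$$
Since $q^2>1/35$ and $1-q^2\le\log(1/q^2)$, for small $\delta$ this gives
$$\pi_{s'}\ge q^2\exp\big(-O(\delta)(1-q^2)\big)\ge q^{2(1+\eta)}.$$

Let $n$ be the number of steps made once $\phi_t$ has been processed. Every forward step so far belongs to one of the first $K_t$ stages. Apply (8) once, over the whole range from $0$ to $n$:
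$$\|\psi_n\|^2\ge e^{-O(\delta)}q^{2(1+\eta)K_t}\|\psi_0\|^2.$$
By (1), $P_n\theta_t=0$. Lemma 1 completes the proof, because $(1-e^{-2})e^{-O(\delta)}\ge3/4$ for small $\delta$. ∎

## 4 Various Batch Updating Options

### 4.1 The Options

Each option has an integer budget $k\ge1$. In every case, the method sees the exact function value and full gradient at each iterate.

**Option 1 (sparse directions).** Each direction satisfies $\|\phi_t\|_0\le k$. Its support and values are otherwise arbitrary. This includes random, cyclic and greedy blocks, and Top-$k$ updates with error feedback. By (1), heavy ball or Nesterov momentum may be added.

**Option 2 (componentwise recursions).** Each component $i$ has its own state, which determines $\theta_{t,i}$. At each iteration, at most $k$ components are selected by any rule, and their states are changed arbitrarily. Every other state evolves on its own, by a rule fixed in advance. We take $\phi_{t+1}=\theta_{t+1}-\theta_t$. This includes ADAM, NADAM and RMSPROP applied to a gradient whose unselected entries are set to zero.

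**Option 3 (parametrized directions).** Each direction lies in the image of a fixed polynomial map $\Psi:\mathbb R^k\to\mathbb R^d$ of degree at most $D$. Updates of rank at most $r$ to a $\sqrt d\times\sqrt d$ matrix have this form, with $k=2r\sqrt d$ and $D=2$.

**Option 4 (quantized directions).** At each iteration, the method chooses a message of $k$ bits. The direction is a fixed function of this message, the earlier messages and the seed.

The lower bounds on quadratics also apply to approximate gradients, because central differences of a quadratic equal its partial derivatives. They apply as well under any measurement noise that the method could generate for itself.

### 4.2 Complexity Theorems

Say that a method *solves a class in $N$ iterations* if, for every $J$ in the class,
$$\Pr\big(\bar J(\theta_N)\le\epsilon\bar J(\theta_0)\big)\ge\tfrac12.$$
Below, $c$ and $C$ denote positive absolute constants. For Option 3, they may depend on $D$.

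**Theorem 2.** *Let $\kappa\ge2$ and $0<\epsilon\le1/200$, and put $T=\sqrt\kappa\log(1/\epsilon)$.*

1. *A method that follows any one of Options 1–4 and solves $\mathcal Q_\kappa$ in $N$ iterations has*
$$N\ge c\min\{dT/k,\ d\}.$$

2. *For Option 1 with $k\le d$, the least possible $N$ for $\mathcal Q_\kappa$ is*
$$\Theta(\min\{dT/k,\ d\}).$$
*For updates of rank at most $r\le\sqrt d$, it is*
$$\Theta(\min\{\sqrt d\,T/r,\ d\}).$$
*The same orders hold for $\mathcal S_\kappa$ if $k\ge T$ or $r\sqrt d\ge T$, respectively. The upper bounds are attained with $\theta_{t+1}=\theta_t+\phi_{t+1}$.*

3. *Suppose $\kappa\le(cd)^2$. There is a random $J\in\mathcal Q_\kappa$ on which every method satisfies, with probability at least $3/4$,*
$$\bar J(\theta_t)\ge\frac1{200}\exp\Big(-\frac{C}{d\sqrt\kappa}\sum_{s\le t}\|\phi_s\|_0\Big)\bar J(\theta_0)\qquad\text{for all }t\le cd.$$

Item 3 allows random and adaptive batch sizes, including the Bernoulli selection of [1].

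On quadratics, $O(d)$ component changes suffice if the number of iterations is unrestricted. The next theorem shows that this fails on $\mathcal S_\kappa$.

**Theorem 3.** *Let $\kappa\ge C$ and $d\ge C\kappa\log\kappa$. There is a random $J\in\mathcal S_\kappa$ with the following property. For any $N$, every method that always satisfies*
$$\sum_{t<N}\|\theta_{t+1}-\theta_t\|_0\le c\,d\,\kappa^{1/3}$$
*has $\bar J(\theta_N)\ge\bar J(\theta_0)/3$ with probability at least $3/4$.*

### 4.3 Analysis of the Options

**Lemma 4.**

1. *A union of $M$ subspaces of dimension at most $h$ has size at most $h+\log M$.*
2. *The image of a polynomial map $\Phi:\mathbb R^w\to\mathbb R^d$ of degree at most $D$, where $D\ge1$, has size $O(w\log(2D))$.*

*Proof.* For Item 1, take the union of the usual volumetric nets, and note that $3/\delta\ge e$.

Item 2 follows from a standard packing argument of statistical learning theory. Suppose that $M$ normalized vectors in the image of $P\Phi$ are pairwise at distance at least $\delta$. A uniformly random hyperplane through the origin separates any two of them with probability at least $\delta/\pi$. Hence some
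$$n=w+\lceil(2\pi/\delta)\log M\rceil$$
hyperplanes give them distinct sign patterns with no zero entries.

Warren's theorem [19] states that $n\ge w$ polynomials of degree at most $D$ in $w$ variables have at most $(4eDn/w)^w$ such patterns. With $z=(\log M)/w$, we obtain
$$e^z\le4eD(2+2\pi z/\delta).$$
Thus $z=O(\log(2D/\delta))=O(\log(2D)\log(3/\delta))$. A maximal separated set is the required net. ∎

**Proof of Theorem 2.** Use Theorem 1 with $\eta=1/4$. For $\kappa\ge2$, we have
$$\log(1/q)\le3/\sqrt\kappa,\qquad \tfrac34q^{5/2}>\tfrac1{200}.\tag{12}$$

**Item 1.** If $(c_0d)^2<2$, then $d$ is bounded and the trivial bound $N\ge1$ suffices. Otherwise, replace $\kappa$ by $\min\{\kappa,(c_0d)^2\}$, which can only shrink the class.

Take stages of length
$$p=\max\{1,\lfloor c_1d/k\rfloor\},$$
where $c_1$ is a small constant. If $p=1$, Example 1 applies. If $p>1$, then $pk\le c_1d$, and we verify (D2) as follows.

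- In Option 1, the span of a stage lies in a coordinate subspace of dimension $pk$. There are $\binom d{pk}\le(e/c_1)^{c_1d}$ of these.
- In Option 2, compute at the start of the stage the $p$ increments that would occur if no component were selected. The true increments differ from these only in the selected components. So the span lies in the sum of a known subspace of dimension at most $p$ and one of the coordinate subspaces above.
- In Option 3, every vector in the span has the form $\sum_{i\le p}z_i\Psi(x_i)$. This is a polynomial map of degree at most $D+1$ in $p(k+1)$ variables.
- In Option 4, the span is one of at most $2^{pk}$ subspaces of dimension at most $p$, all known at the start of the stage.

By Lemma 4, the size is at most $c_0d$ in each case, once $c_1$ is small enough.

Suppose $N\le c_0d$. The event in Theorem 1 has probability at least $3/4$, so it meets the event of success. Hence
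$$\epsilon\ge\tfrac34q^{5K_N/2}.$$
By (12), this forces $K_N\ge2$ and $K_N\ge c\sqrt\kappa\log(1/\epsilon)$. Therefore
$$N\ge p(K_N-1)\ge\tfrac12cp\sqrt\kappa\log(1/\epsilon).$$
If $\kappa$ was reduced, this is at least a constant times $d$. Otherwise, use $p\ge c_1d/(2k)$.

**Item 2.** After $j$ gradient evaluations, Nesterov's method has gap at most $2(1-1/\sqrt\kappa)^j\bar J(\theta_0)$; see [3, Section 2.2]. Moving to its next evaluation point, or to its output, takes $\lceil d/k\rceil$ sparse updates. Changing $r$ rows at a time, it takes $\lceil\sqrt d/r\rceil$ updates of rank at most $r$. This gives the first term in each minimum, on all of $\mathcal S_\kappa$.

On a quadratic, changing each component once reveals every column of the Hessian. At most $d$ further single-component changes reach the minimizer. This gives the second term. Item 1 supplies the matching lower bounds.

**Item 3.** Let a direction join the current stage if the stage's total number of nonzero entries, including those of the new direction, is at most $c_1d$. Otherwise it opens a new stage.

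A stage opened by a direction with more than $c_1d$ nonzero entries contains no other direction, so $\mathcal C$ can be a line. For every other stage, let $\mathcal C$ be the set of vectors with at most $c_1d$ nonzero entries.

Any two consecutive stages together contain more than $c_1d$ nonzero entries. Thus
$$K_t\le1+\frac{2}{c_1d}\sum_{s\le t}\|\phi_s\|_0.$$
Now apply Theorem 1 and (12). ∎

**Proof of Theorem 3.** We combine Nemirovski's chain of linear functions [20], a subspace barrier of the kind used in [21], and local smoothing as in [22].

Kashin's theorem [23] gives a subspace $V$ of dimension at least $d/2$ on which $\|x\|_1\ge c\sqrt d\,\|x\|$. For some absolute $\beta\in(0,1)$, every unit vector of $V$ therefore has norm at least $\beta$ outside any set of at most $\beta d$ components. Equivalently,
$$\operatorname{dist}(x,V)\ge\beta\|x\|\qquad\text{whenever }\|x\|_0\le\beta d.\tag{13}$$

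Put $\omega=\beta/100$ and $\nu=\omega/10$. Let $m$ be the largest integer with $1+800m^3/\omega^2\le\kappa$, and put $\rho=4m^{3/2}$. Choose a uniformly random orthonormal system $g_1,\dots,g_m$ in $V$. For $0\le j\le m$, define
$$f_j(\theta)=\max\Big\{\frac{\omega}{4m}\max_{i\le j}\big(\langle g_i,\theta\rangle-i\big),\ \operatorname{dist}(\theta,V)-\omega,\ \|\theta\|-\rho-\omega\Big\},$$
$$J_j(\theta)=\min_z\Big[f_j(z)+\frac{\|z-\theta\|^2}{2\nu}\Big]+\frac{\omega\|\theta\|^2}{10\rho^2}.$$
The first term of $f_0$ is omitted. Put $J=J_m$, which has condition number at most $\kappa$.

Each $f_j$ is convex and $1$-Lipschitz. So the minimum above lies in $[f_j(\theta)-\nu/2,\,f_j(\theta)]$, and is attained within distance $\nu$ of $\theta$. In particular, the value and gradient of $J_j$ at $\theta$ depend only on $f_j$ within distance $2\nu$ of $\theta$.

Run the method on each $J_j$ with the same seed. For small $c$, each run makes fewer than $(m-1)\beta d$ component changes, so it visits at most $md$ distinct points. The points of the run on $J_j$ depend only on the seed and $g_1,\dots,g_j$. By (2) and a union bound, with probability at least $3/4$,
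$$|\langle g_i,\theta\rangle|\le1/8\quad\text{for all }i>j\text{ and all points }\theta\text{ of the run on }J_j\text{ with }\|\theta\|\le2\rho.\tag{14}$$
Here we used $\rho^2\le\kappa$ and $d\ge C\kappa\log\kappa$. Assume (14).

In the run on $J$, let $t_j$ be the first time at which $f_m\ne f_j$ at some point $z$ within $2\nu$ of the iterate. The runs on $J$ and $J_j$ have the same iterates up to and including time $t_j$.

Suppose $t_j$ is finite. Then $\|\theta_{t_j}\|\le2\rho$, since otherwise the third term of $f_m$ dominates the first throughout the ball. By (14), we have $|\langle g_i,\cdot\rangle|\le1/4$ on this ball for every $i>j$. So among these indices, $i=j+1$ gives the largest linear function. This has three consequences.

- We have $f_m=f_{j+1}$ on the ball, so $t_{j+1}>t_j$.
- We have $f_m(z)<0$, so $\operatorname{dist}(\theta_{t_j},V)\le2\omega$.
- If $j\ge1$, index $j+1$ beats index $j$ at $z$. Hence $\langle g_j,z\rangle<-3/4$ and $\langle g_j,\theta_{t_j}\rangle<-5/8$.

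For $j\ge1$, (14) also gives $|\langle g_j,\theta_{t_{j-1}}\rangle|\le1/8$. Thus $\theta_{t_j}-\theta_{t_{j-1}}$ has norm at least $1/2$, and lies within $4\omega$ of $V$. By (13), it has more than $\beta d$ nonzero components.

The budget therefore forces $t_{m-1}=\infty$. By (14), either $\|\theta_N\|>2\rho$ or $\langle g_m,\theta_N\rangle\ge-1/8$. In both cases $f_m(\theta_N)\ge-\omega/2$, so $J(\theta_N)\ge-0.55\,\omega$.

Evaluating $J$ at $-4m\sum_ig_i$ gives $\min J\le-0.9\,\omega$. Also $\min J\ge-\omega$ and $J(0)\le0$. Hence $\bar J(\theta_N)\ge0.35\,\omega\ge\bar J(0)/3$. ∎

## 5 Conclusions

We have determined, up to constant factors, the worst-case iteration complexity of sparse and low-rank batch updating on quadratics when the full gradient is available. For batch sizes $k\ge\sqrt\kappa\log(1/\epsilon)$, the same answer holds for smooth strongly convex functions. In that range, updating a fraction $k/d$ of the components costs a factor of order $d/k$ in iterations, whatever the selection rule and momentum. A larger saving must use properties of the objective beyond its condition number. We have not tried to optimize the constants.

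The case of smaller batches and non-quadratic functions is not settled here. When $d\gtrsim\kappa\log\kappa$, the number of component changes needed to reduce the gap by a fixed large factor lies between the orders $d\kappa^{1/3}$ and $d\kappa^{1/2}$. Closing this gap is a problem for future work.
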